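# Complexity of Approximate Solutions to the Test Sequencing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a doctor can order up to $n$ costly tests, each with $c$ possible results, before choosing a treatment, and the results may be arbitrarily dependent. The input has order $c^n$ entries, but the exact decision circuit of Liu and Shachter visits $(c+1)^n$ states. We ask how much of this work can be avoided if the policy need only match the optimum obtained when test costs are raised by a factor $1+\varepsilon$. For fixed $c$ and small fixed $\varepsilon$, we give a deterministic algorithm, based on a decision circuit of polynomial depth, whose running time is exponential with base

$$c+1-\tfrac c2\,\varepsilon\ln\tfrac1\varepsilon+O\!\left(\varepsilon\ln\ln\tfrac1\varepsilon\right).$$

We prove, without complexity assumptions, that this base is optimal up to the error term among decision circuits of depth $2^{o(n)}$. Here a decision circuit is any circuit of maxima and positive combinations of linear forms that never overstates the optimum. Among the same circuits, the least cost factor attainable in nearly linear size $c^{n+o(n)}$ is $1+\Theta(1/c)$. For binary tests it lies between 2 and 4.41.

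## 1 INTRODUCTION

Suppose a doctor orders tests one at a time, choosing each in light of the earlier results, and at some point stops and treats the patient. Liu and Shachter (2015) solve this general test sequencing problem with a decision circuit of size $O(n(c+1)^{n-1})$. They also show that no method examining the entire policy space can do better. A doctor willing to pay slightly more for testing might not need the entire policy space. In this paper we determine, to first order, how much a small allowance saves for circuits of subexponential depth.

We compare a policy with the optimum when every test costs $r$ times as much. For $r=1+\varepsilon$, the base $c+1$ can be lowered by $(c/2+o(1))\,\varepsilon\ln(1/\varepsilon)$ as $\varepsilon\to0$ (Theorem 1). No decision circuit of depth $2^{o(n)}$ lowers it further, apart from the error term (Theorem 4). A constant factor, depending on $c$, brings the running time down to $c^{n+o(n)}$ (Theorem 2). For circuits of depth $2^{o(n)}$, that factor must be at least $c/(c-1)$ (Theorem 3).

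The exact dynamic program is also the standard way to optimize a decision tree from a truth table (Guijarro et al., 1999; Aaronson, 2003). Work on approximation has mostly sought polynomial time. For example, Gupta et al. (2017) obtain a ratio logarithmic in the number of scenarios, which can be of order $n$ in our setting. We know of no earlier bounds on how the base for the general problem depends on $r$.

The closest result concerns choosing one set of items in advance. Esmer et al. (2022) show that approximate exhaustive search has base $1+(r-1)^{r-1}/r^r$, and that this is optimal in an oracle model. Theorem 3 extends their covering calculation to our setting, but it is not tight. A sequential policy must order its extra tests before it knows which tests it will need later, and Theorems 1 and 4 show that this halves the saving for small $\varepsilon$.

Decision circuits were introduced by Bhattacharjya and Shachter (2007). Our formal version is a tropical circuit with scalar multiplication, as studied by Hertrich and Stargalla (2026), with arbitrary linear forms at the leaves. Those authors prove lower bounds for exact computation of matchings and directed spanning trees. Jukna and Seiwert (2020) prove approximation lower bounds for other problems, for circuits without scalars. We borrow three ideas:

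- Setting a checksum by an irreversible step comes from codes for write-once memory (Rivest and Shamir, 1982; Cohen et al., 1986).
- Following a circuit down from its root is in the spirit of Karchmer and Wigderson (1990).
- Conditioning on a few random coordinates follows Montanari (2008) and Raghavendra and Tan (2012).

Section 2 defines the problem and the circuits. Sections 3 and 4 give the two algorithms, and Section 5 proves the lower bounds and compares them with the algorithms. We close with the questions that remain open.

## 2 NOTATION AND FRAMEWORK

The disorder $D$ has $b$ states, there are $a$ treatments, and $V$ is the dollar value of the treatment. Test $i$ costs $C_i>0$. The vector $\mathbf R$ of potential results takes values in $\mathbb Z_c^n$, and its joint distribution with $D$ is given as a table. The numbers $a,b,c\ge2$ are fixed. For a result vector $x$ and a treatment $j$, let

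$$p(x)=\Pr\{\mathbf R=x\},\qquad v_j(x)=\sum_d\Pr\{D=d,\mathbf R=x\}\,\mathrm E[V\mid d,j].$$

A policy that performs the tests $T(x)$ and chooses treatment $j(x)$ on results $x$ has value

$$\sum_x\Big(v_{j(x)}(x)-\sum_{i\in T(x)}C_i\,p(x)\Big).$$

Let $\mathrm{OPT}_r$ be the optimal value when all costs are multiplied by $r$. We seek a policy whose value, at the true costs, is at least $\mathrm{OPT}_r$. When all treatment values are losses, such a policy has expected total loss at most $r$ times the minimum.

A *decision circuit* is a rooted directed acyclic graph. Each leaf computes a fixed real linear form in the quantities $v_j(x)$ and $C_ip(x)$. Every other node has two children. A *max node* computes their maximum, and a *sum node* computes a linear combination of them with fixed positive coefficients. The *size* is the number of nodes, and the *depth* is the number of nodes on a longest path.

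A circuit is *sound* if its output is at most $\mathrm{OPT}_1$ for all probabilities, values and costs. It is *$r$-approximate* if it is sound and its output is at least $\mathrm{OPT}_r$ whenever $C_1\le\dots\le C_n$. An algorithm can always renumber the tests to meet this condition.

A *state* $(S,x_S)$ is a set of tests together with their results. We also view it as a string of length $n$ over $\mathbb Z_c\cup\{*\}$. Call a family $\mathcal F$ of sets of tests *extendable* if it contains $\emptyset$ and every member except the full set can be enlarged by one test within $\mathcal F$. Its *weight* is its number of states, $\|\mathcal F\|=\sum_{S\in\mathcal F}c^{|S|}$. These definitions are collected in Table 1.

| Symbol | Definition |
|---|---|
| $n,\ c$ | number of tests, and of results per test |
| $p(x),\ v_j(x)$ | probability and weighted treatment value of results $x$ |
| $\mathrm{OPT}_r$ | optimal value with costs multiplied by $r$ |
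| $(S,x_S)$ | state after performing the tests in $S$ |
| $\Vert\mathcal F\Vert$ | number of states of the family $\mathcal F$ |
| $\theta,\ \ell$ | $c/(c+1)$ and $\ln(1/\varepsilon)$ |

Table 1: **Symbol Definitions**

Let $p(S,z)$ and $v_j(S,z)$ be the sums of $p(x)$ and $v_j(x)$ over all $x$ with $x_S=z$. In an extendable family, each of these with $|S|<n$ is a sum of $c$ such quantities for a larger member. The best value of a policy whose set of performed tests stays in $\mathcal F$ is $\mathrm{Val}(\emptyset)$, where

$$\mathrm{Val}(S,z)=\max\Big\{\max_j v_j(S,z),\ \max_{i\notin S:\,S\cup\{i\}\in\mathcal F}\Big[-C_ip(S,z)+\sum_{z_i}\mathrm{Val}(S\cup\{i\},(z,z_i))\Big]\Big\}.$$

**Proposition 1.** *For an extendable family $\mathcal F$, the best value of a policy that stays in $\mathcal F$ is computed by a sound decision circuit of size $O(n\|\mathcal F\|)$ and depth $O(n^2)$. Given the list of members of $\mathcal F$, this value and a policy attaining it can be found with $\|\mathcal F\|\,n^{O(1)}$ operations.*

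The family of all sets gives the circuit of Liu and Shachter, with its probability computations folded into the leaves.

We write $H$ for entropy and $h$ for the binary entropy function, both with natural logarithms. Besides the Hoeffding, Chernoff and Pinsker inequalities, we use two standard facts (Cover and Thomas, 2006).

- **(E1)** If two random strings of length $n$ over $c+1$ symbols differ in $\delta n$ positions in expectation, their entropies differ by at most $n(h(\delta)+\delta\ln c)$. This is Fano's inequality applied to each position.
- **(E2)** If two distributions on a set of size $e^{O(n)}$ are within total variation distance $o(1)$, their entropies differ by $o(n)$.

## 3 CHECKSUM SOLUTION

In this section we construct a $(1+\varepsilon)$-approximate circuit. We take $\varepsilon$ sufficiently small given $c$, and $n$ sufficiently large given $\varepsilon$. Implied constants in the estimates depend only on $c$.

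Let $\mathbf S$ contain each test independently with probability $\theta=c/(c+1)$. Then

$$\|\mathcal F\|=(c+1)^n\Pr\{\mathbf S\in\mathcal F\}.\tag{1}$$

Almost all states therefore have about $\theta n$ tests, and it suffices to thin out a narrow window around that number. While a policy crosses the window, we use extra tests to keep many small blocks at checksum zero.

### 3.1 THE FAMILY AND ITS WEIGHT

Let $q$ be the largest power of two that is at most $\varepsilon^{-1/2}\ell^{-4}$, and set

$$w=\sqrt{\varepsilon\ell},\qquad u=\frac1{2c+2},\qquad L=16(c+1)\lceil\ell\rceil,\qquad k=qL,$$

$$B=\Big\lfloor\Big(1-\frac{\ln\ell}{\ell}\Big)\theta\varepsilon n\Big\rfloor,\qquad G=\Big\lceil\frac1{\varepsilon\ell}\Big\rceil,\qquad t_0=\lfloor(\theta-2w)n\rfloor.$$

Thus $k=\Theta(\varepsilon^{-1/2}\ell^{-3})$, $k^2\le G$ and $kB\le wn$. The *pool* $P$ consists of the $GB=\Theta(n/\ell)$ cheapest tests. Divide it into $G$ groups, each indexed by $\mathbb Z_B$.

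A *layout* is an ordered choice of $k$ distinct groups and of $k$ shifts $s_1,\dots,s_k\in\mathbb Z_B$. It defines $B$ disjoint *blocks*: position $j$ of block $i$ holds test $i+s_j$ of the $j$th chosen group. There are at most $n^k$ layouts.

Label the $k$ positions with the $q$ elements of $\mathbb Z_2^{\log_2q}$, using each label $L$ times. The *checksum* of a block under $S$ is the sum of the labels of its tests in $S$. Since $L$ is even, a completely tested block has checksum zero.

For a given layout, let $\mathcal F$ contain every set $S$ that satisfies at least one of these conditions:

- **(F1)** At most $t_0$ tests of $S$ lie outside the blocks.
- **(F2)** At most one block has a nonzero checksum.
- **(F3)** $|S|\ge(\theta+w)n$.
- **(F4)** At most $u|P|$ tests of the pool lie outside $S$.

This family is extendable. Conditions (F3) and (F4) survive any addition. Under (F2), add a test from the block with nonzero checksum, or any test if there is no such block. Under (F1), add a missing test from a block. If none is missing, then (F2) holds.

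We bound the weight using (1). Condition (F1) implies $|S|\le(\theta-w)n$. By Hoeffding's inequality, (F1) and (F3) each have probability at most $e^{-2\varepsilon\ell n}$. Since $1-\theta=2u$, condition (F4) has probability at most $e^{-2u^2|P|}=e^{-\Omega(n/\ell)}$.

Every nontrivial character of the label group is $-1$ on half of the positions. A given checksum is therefore zero with probability

$$\frac{1+(q-1)(1-2\theta)^{k/2}}q\le\frac2q.$$

The blocks are independent, so (F2) has probability at most $B(2/q)^{B-1}$. Finally, $\ln(q/2)=\ell/2-O(\ln\ell)$.

**Proposition 2.** *For every layout, $\|\mathcal F\|\le(c+1)^n\exp\big(-\theta\varepsilon n\,(\ell/2-O(\ln\ell))\big)$.*

### 3.2 THE COST OF STAYING IN THE FAMILY

Fix any policy, called the *original*. We build a new policy that performs each test the original requests, unless it has already done so, and chooses the same treatment.

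Let $T_j$ be the set of the first $j$ requests. Call $j$ *active* if $j\ge t_0$ and $T_j$ satisfies neither (F3) nor (F4). The active indices, if there are any, form an interval beginning at $t_0$. They do not depend on the layout.

After each request with an active index, the new policy *repairs* every block with a nonzero checksum, one block at a time. If the block has an unperformed test whose label equals the checksum, it performs one such test. Otherwise it performs all remaining tests of the block.

The new policy stays in $\mathcal F$. Condition (F1) holds through request $t_0$ and the repairs that follow it. Each later active request disturbs at most one block, which is repaired at once, so (F2) holds. From the first inactive request after $t_0$ onward, (F3) or (F4) holds.

To bound the extra cost, fix results $x$ for which some index is active, and let $j_1$ be the last active index. Then $j_1-t_0\le4wn$, and more than $u|P|$ pool tests lie outside $T_{j_1}$. Call a test in $T_{j_1}\setminus T_{t_0}$ a *hit*. Call a block *good* if it has fewer than $\lceil\ell\rceil$ hits and, for each label, at least $4\lceil\ell\rceil$ tests with that label outside $T_{j_1}$.

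A good block is repaired at most once initially and once per hit. These repairs cannot exhaust any label, so each uses a single test. Any other block receives at most $k$ extra tests.

Now choose the layout uniformly at random. A given block is distributed as $k$ independent uniform draws from $P$, conditioned on lying in distinct groups. That condition has probability at least $1-k^2/(2G)\ge1/2$. It therefore suffices to bound probabilities for independent draws and then double them.

For independent draws, the expected number of hits is at most

$$\rho=\frac{4kwn}{|P|}=O(\ell^{-3/2}).$$

The probability of at least $\lceil\ell\rceil$ hits is at most $\rho^{\lceil\ell\rceil}\le\varepsilon$. For each label, the number of tests outside $T_{j_1}$ is binomial with mean at least $uL=8\lceil\ell\rceil$. By the Chernoff bound, it is below $4\lceil\ell\rceil$ with probability at most $e^{-\lceil\ell\rceil}\le\varepsilon$. The expected number of extra tests in a block is thus at most

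$$1+2\rho+2k(q+1)\varepsilon=1+O(1/\ell).$$

Each extra test costs at most $C_{|P|}$. On these results the original pays at least $(t_0-|P|)C_{|P|}=(1-O(1/\ell))\,\theta n\,C_{|P|}$. The ratio of the expected extra cost to the original's cost is at most

$$\varepsilon\Big(1-\frac{\ln\ell}\ell\Big)\big(1+O(1/\ell)\big)\le\varepsilon.$$

Averaging over $x$, some layout raises the expected testing cost by a factor of at most $1+\varepsilon$.

Apply this to a policy attaining $\mathrm{OPT}_{1+\varepsilon}$. The maximum, over all layouts, of the circuits in Proposition 1 is then $(1+\varepsilon)$-approximate. Listing a family takes $2^nn^{O(1)}$ operations, and $2^n\le c^n\le\|\mathcal F\|$. The number of layouts is polynomial in $n$. Since $(c+1)\theta=c$, Proposition 2 gives the following result.

**Theorem 1.** *For every sufficiently small fixed $\varepsilon>0$ and all large $n$, there is a $(1+\varepsilon)$-approximate decision circuit of polynomial depth and size at most*

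$$\Big(c+1-\frac c2\,\varepsilon\ln\frac1\varepsilon+O\Big(\varepsilon\ln\ln\frac1\varepsilon\Big)\Big)^n.$$

*A deterministic algorithm finds a policy of value at least $\mathrm{OPT}_{1+\varepsilon}$ within the same bound on its arithmetic operations and comparisons.*

## 4 NEARLY LINEAR SOLUTION

In this section we reduce the base to $c$, so that the work is nearly linear in the input. Let $\alpha_c$ be the unique solution in $(0,\theta)$ of

$$h(\alpha)=(1-\alpha)\ln c.$$

Fix $r>1/\alpha_c$, and choose $\delta\in(0,1)$ with $(1+\delta)/\alpha_c+\delta\le r$.

Divide the tests, in order of cost, into blocks of $\lceil\sqrt n\rceil$, the last possibly shorter. A block is *open* under $S$ if more than a fraction $\alpha_c$ of it lies in $S$, but not all of it. Let $\mathcal F$ contain the sets with at most

$$E=3+\Big\lceil\frac{\ln(n/\delta)}{\ln(1+\delta)}\Big\rceil$$

open blocks. To extend a member, add a test from an open block, or any test if no block is open.

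A block of size $j$ has at most $2c^j$ states in which it is not open. Indeed, it has $c^j$ complete states, and since $\alpha_c<\theta$,

$$\sum_{i\le\alpha_cj}\binom ji c^i\le e^{jh(\alpha_c)}c^{\alpha_cj}=c^j.$$

It has at most $(c+1)^j$ states in all. There are $O(\sqrt n)$ blocks and $E=O(\log n)$, so $\|\mathcal F\|\le c^{\,n+O(\sqrt n\log n)}$.

Call a block *even* if its costs are within a factor $1+\delta$ of one another. When the original policy requests test $i$, the new policy takes three steps:

1. It completes, one at a time, all blocks whose costs are all at most $\delta C_i/n$.
2. It performs test $i$, if it has not already done so.
3. It completes the block of $i$ if that block is even and more than a fraction $\alpha_c$ of it has been requested.

Step 1 costs in total at most $\delta$ times the dearest request. A block completed in step 3 costs at most $(1+\delta)/\alpha_c$ times its requested tests. The testing cost therefore grows by a factor of at most $r$ on every result vector.

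Between requests, let $C^*$ be the largest cost requested so far. An open block is uneven, contains a cost at most $C^*$, and contains a cost above $\delta C^*/n$. All but two such blocks lie within $[\delta C^*/n,\,C^*]$, so there are at most $E-1$ of them. At most one more block is open while a request is being served. The new policy thus stays in $\mathcal F$, and Proposition 1 applies.

**Theorem 2.** *For every fixed $r>1/\alpha_c$ there is an $r$-approximate decision circuit of polynomial depth and size $c^{n+o(n)}$. A deterministic algorithm finds a policy of value at least $\mathrm{OPT}_r$ with $c^{n+o(n)}$ operations.*

## 5 LOWER BOUNDS FOR DECISION CIRCUITS

In this section we prove the lower bounds. The nodes of an arbitrary circuit need not correspond to states, so the main task is to recover states from them.

Fix $r>1$ and a sequence of $r$-approximate circuits of size $s$ and depth $2^{o(n)}$. Choose $Z\ge n$ larger than the depth, with $\ln Z=o(n)$. Fix also a constant $K\ge1$ and integer *levels* $t_1<\dots<t_K=m\le n$ with $t_1=\Omega(n)$.

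### 5.1 THE HARD INSTANCES

We use two disorder states and two treatments, both indexed by $\pm1$. Further states get probability zero, and further treatments are duplicates. For large $\Lambda$, set

$$\mathrm E[V\mid d,j]=\Lambda dj,\qquad\Pr\{D=d,\mathbf R=x\}=\tfrac12\big(p(x)+d\,v(x)/\Lambda\big).$$

This realizes $v_j(x)=j\,v(x)$ for any distribution $p$ and any real function $v$ that vanishes where $p$ does.

Each node $g$ then computes the maximum of a finite set $\mathcal T_g$ of *terms*

$$\sum_xA(x)v(x)-\sum_{x,i}\Gamma_i(x)\,C_i\,p(x).$$

A leaf has one term. A max node has the union of its children's terms. A sum node has all combinations, with its coefficients, of one term from each child.

Soundness implies that every term of the root satisfies

$$|A(x)|\le1,\qquad\Gamma_i(x)+\Gamma_i(y)\ge|A(x)-A(y)|\quad\text{if $x,y$ differ only in test $i$.}\tag{2}$$

For the first inequality, concentrate $p$ on $x$ and let $v(x)\to\pm\infty$. For the second, put $p(x)=p(y)=\frac12$, $v(x)=-v(y)=\pm\frac12$ and $C_i=1$, and let the other costs tend to zero. No policy has positive value in this instance, because it gains nothing without test $i$ and at most 1 with it.

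Let $f$ be a random complete $c$-ary decision tree of depth $m$. Each internal node independently chooses a uniform test among those not used above it, and each leaf has an independent uniform sign. Write $f(x)$ for the sign reached by $x$. The vectors that reach a given node at depth $t$ form a *cell* of depth $t$.

Take $p$ uniform, all costs equal to 1, and $v=\Lambda fp$. Following the tree shows that $\mathrm{OPT}_r\ge\Lambda-rm$. Select a maximizing child at every max node. There are finitely many selections, so one of them is valid for arbitrarily large $\Lambda$. Fix such a selection for each $f$. It assigns a term $\tau_g^f$ to every node $g$. By the first inequality in (2), the term at the root satisfies

$$A=f,\qquad\mathrm E_x\sum_i\Gamma_i(x)\le rm.\tag{3}$$

From now on $x$ is uniform and independent of $f$.

### 5.2 A WALK THROUGH THE CIRCUIT

Let $I_g(x)$ be the smallest interval containing $A(x)$ for all terms in $\mathcal T_g$, and let $\phi_g(x)$ be half its length. These quantities do not depend on $f$. At the root, $I_g(x)=[-1,1]$ by (2) and (3). At a sum node with coefficients $\lambda_1,\lambda_2$ and children $g_1,g_2$, we have $\phi_g=\lambda_1\phi_{g_1}+\lambda_2\phi_{g_2}$.

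The interval of a max node contains those of its children. For each arc from a max node $g$ to a child $g'$, introduce an *exit* whose function $\phi$ is $\phi_g-\phi_{g'}$. Nodes and exits together are called *labels*. There are at most $3s$ of them.

Given $f$ and $x$, we walk down from the root:

- At a sum node $g$, move to $g_j$ with probability $\lambda_j\phi_{g_j}(x)/\phi_g(x)$.
- At a max node $g$, move to the selected child $g'$ with probability $\phi_{g'}(x)/\phi_g(x)$. Otherwise move to the exit of that arc.

Leaves have $\phi=0$, so the walk ends at an exit, after at most $Z$ labels. There are at most $4^Z$ paths from the root, counting all lengths. A path is *compatible* with $f$ if it uses only selected arcs at max nodes, including the arc of its exit.

By induction from the root, at every node on a compatible path, the coefficient $A(x)$ of $\tau_g^f$ is the upper endpoint of $I_g(x)$ if $f(x)=1$, and the lower endpoint otherwise. Where an exit has $\phi(x)>0$, the child's interval contains at most one endpoint of the parent's. Each exit therefore has a fixed sign function $\psi$ such that

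$$f(x)=\psi(x)\quad\text{whenever a path compatible with $f$ ends at that exit and }\phi(x)>0.\tag{4}$$

For a path $\nu$, let $\phi_\nu$ be the function of its last label, and let $\lambda_\nu$ be the product of the sum coefficients along it. If $\nu$ is compatible with $f$, the walk for $x$ begins with $\nu$ with probability $\lambda_\nu\phi_\nu(x)$. Let $\mu_\nu$ be the distribution proportional to $\phi_\nu$, and let $M_\nu=\lambda_\nu\mathrm E_x\phi_\nu(x)$. We ignore paths with $M_\nu=0$. For compatible $\nu$,

$$\Pr\{x,\text{ the walk begins with }\nu\mid f\}=M_\nu\mu_\nu(x),\qquad\sum_{\nu\text{ compatible}}M_\nu\le Z.\tag{5}$$

The distribution $\mu_\nu$ depends only on the last label of $\nu$.

For a level $t$, let $Q$ be the cell of depth $t$ that contains $x$. Define $\nu_t$ as the walk stopped the first time that $\mu_\nu(Q)\ge Z^{-8}$, or as the whole walk if this never happens. The next two lemmas show that $\nu_t$ reveals almost nothing about the tree below $Q$, yet nearly determines $Q$.

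**Lemma 1.** *Stop the walk, no later than $\nu_t$, by a rule that depends only on $x$, the path so far, and the tests $f_t$ in the top $t$ layers of $f$. Let $\nu$ be the stopped path. Let $Y$ be the subtree below $Q$, including its signs, and let $Y'$ be a fresh copy drawn given $f_t$ and $x$. Then $(f_t,x,\nu,Y)$ and $(f_t,x,\nu,Y')$ are within total variation distance $o(1)$, uniformly over the rule.*

*Proof.* Condition on $f_t$. Call a cell $Q$ *light* for $\nu$ if $\mu_\nu(Q)\le Z^{-6}$. At the root every cell has mass $c^{-t}<Z^{-8}$.

Suppose the walk stops at $\nu'$ and the cell $Q$ of $x$ is not light for $\nu'$. The preceding path $\nu$ has $\mu_\nu(Q)<Z^{-8}$. Since $M_{\nu'}\mu_{\nu'}(Q)\le M_\nu\mu_\nu(Q)$, we get $M_{\nu'}\le Z^{-2}M_\nu$. Each path has at most two compatible one-step extensions, so by (5) this event has probability at most $2/Z$.

Now let $F(x,\nu,Y)$ be any function with values in $[0,1]$. For each path $\nu$, let $X_\nu$ be the set of vectors whose cell is light for $\nu$ and for which the rule stops at $\nu$. This set is determined by $f_t$ and $\nu$. Put

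$$W_\nu=\sum_{x\in X_\nu}\mu_\nu(x)\big(F(x,\nu,Y)-\mathrm E_{Y'}F(x,\nu,Y')\big).$$

This is a sum of independent centered variables, one for each light cell $Q$, with ranges of length at most $\mu_\nu(Q)$. The squares of these lengths add up to at most $Z^{-6}$. By Hoeffding's inequality, $|W_\nu|>Z^{-2}$ has probability at most $2e^{-2Z^2}$.

By (5), the light cells contribute $\mathrm E\sum_{\nu\text{ compatible}}M_\nu W_\nu$ to the difference between the two expectations of $F$. A union bound over all paths shows that its absolute value is at most

$$Z\big(Z^{-2}+2\cdot4^Ze^{-2Z^2}\big)=o(1).\qquad\square$$

**Lemma 2.** *Given $f$, $\nu_t$ and $Q$, the vector $x$ has distribution $\mu_{\nu_t}(\cdot\mid Q)$. Moreover, $\mathrm E[-\ln\mu_{\nu_t}(Q)]=O(\ln Z)$.*

*Proof.* The first claim follows from (5), because the stopping rule depends on $x$ only through $Q$. Also by (5),

$$\mathrm E\big[1/\mu_{\nu_t}(Q)\big]=\mathrm E_f\sum_{\nu\text{ compatible}}M_\nu N_\nu,$$

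where $N_\nu$ counts the cells of positive $\mu_\nu$-mass for which the rule stops at $\nu$. If $\nu$ does not end at an exit, then $N_\nu\le Z^8$.

Suppose $\nu$ ends at an exit, and condition on all the tests of $f$. If the support of $\mu_\nu$ meets more than $Z^2$ leaves of $f$, then by (4) the path is compatible with probability at most $2^{-Z^2}$. Except with probability $4^Z2^{-Z^2}$, every compatible path that ends at an exit therefore has $N_\nu\le Z^2$. Always $N_\nu\le c^Z$.

The expectation is thus at most $Z(Z^8+c^Z4^Z2^{-Z^2})\le2Z^9$. Jensen's inequality completes the proof. $\square$

### 5.3 RECOVERING STATES FROM THE WALK

Let $T_k$ be the set of the first $t_k$ tests that $f$ performs on $x$. It is a uniform set of size $t_k$, independent of $x$.

**Proposition 3.** *There are random sets $S_k\supseteq T_k$, for $k=1,\dots,K$, with the following properties.*

*(a) $H(S_k,x_{S_k})\le\ln s+o(n)$.*

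*(b) $\mathrm E|S_{k-1}\setminus S_k|=o(n)$ for $k\ge2$.*

*(c) For $k\ge2$, the distribution of $(x,T_{k-1},S_{k-1},T_k)$ changes by $o(1)$ in total variation if $T_k$ is replaced by a fresh uniform superset of $T_{k-1}$ of size $t_k$.*

*(d) $\mathrm E|S_K|\le rm+o(n)$.*

*Proof.* Let $N=\lceil\sqrt{n\ln Z}\,\rceil$, so that $N=o(n)$ and $\ln Z=o(N)$. Choose a number uniformly from $\{0,\dots,N-1\}$, draw that many tests independently and uniformly, and let $U$ be the set drawn. Write $\mu_k$ for $\mu_{\nu_{t_k}}$ and $Q_k$ for the cell of $x$ at depth $t_k$. Let

$$\mathcal H_k=(f,\nu_{t_k},Q_k,U,x_U).$$

Since $Q_k\subseteq Q_{k-1}$, the path $\nu_{t_{k-1}}$ is a prefix of $\nu_{t_k}$, and $\mathcal H_k$ determines $\mathcal H_{k-1}$.

Let $\hat\mu_{k,i}$ be the distribution of coordinate $i$ under $\mu_k(\cdot\mid x_U)$. By Lemma 2, the true distribution of $x_i$ given $\mathcal H_k$ is its distribution under $\mu_k(\cdot\mid Q_k,x_U)$.

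The relative entropy of $\mu_k(\cdot\mid Q_k)$ with respect to $\mu_k$ is $-\ln\mu_k(Q_k)$. Apply the chain rule along $N$ independent uniform coordinates. For uniform $i$, it shows that the expected relative entropy of the true distribution of $x_i$ with respect to $\hat\mu_{k,i}$ is $O(\ln Z)/N$. By Pinsker's inequality, their expected total variation distance is at most some positive $\omega=o(1)$, for every $k$.

Put $\gamma_k=\omega^{1/(k+1)}$. Say that test $i$ is *predicted* at level $k$, with result $z$, if $\hat\mu_{k,i}(z)\ge1-\gamma_k$. Let $\Pi_k$ be the set of predicted tests, and define

$$S_k=\Pi_k\cup T_k.$$

For uniform $i$, a wrong prediction has probability at most $\gamma_k+\omega$. If $i\in T_k$, then $\mathcal H_k$ determines $x_i$, so $i\in T_k\setminus\Pi_k$ has probability at most $\omega/\gamma_k$. Both bounds are $o(1)$.

*Part (a).* The string of predictions, with $*$ at unpredicted tests, is determined by the last label of $\nu_{t_k}$, by $U$ and by $x_U$. It takes at most $3s\,e^{o(n)}$ values. It differs from $(S_k,x_{S_k})$ in $o(n)$ positions in expectation, so (E1) applies.

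*Part (b).* For uniform $i$, let $z$ be its predicted result at level $k-1$, when there is one. Then

$$\mathrm E\big[\mathbf 1\{i\in\Pi_{k-1}\}(1-\hat\mu_{k,i}(z))\big]\le\omega+\Pr\{i\in\Pi_{k-1},\ x_i\ne z\}\le\gamma_{k-1}+2\omega.$$

By Markov's inequality, $i\in\Pi_{k-1}\setminus\Pi_k$ has probability at most $(\gamma_{k-1}+2\omega)/\gamma_k=o(1)$. Also $T_{k-1}\subseteq T_k$.

*Part (c).* Apply Lemma 1 at level $t_{k-1}$. The set $S_{k-1}$ is a function of $f_{t_{k-1}}$, $x$, the stopped path, and the independent set $U$. With a fresh subtree, $T_k$ is a fresh uniform superset of $T_{k-1}$.

*Part (d).* It suffices to show that $\mathrm E|\Pi_K|\le rm+o(n)$. We first show that a predicted test separates $x$ from its neighbor along the walk, and then that the circuit pays for each separation.

Let $\kappa=\sqrt{\gamma_K}$, and let $x,y$ differ only in test $i$. A path *splits* this pair if its last label is the first on the path at which

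$$\min(\phi(x),\phi(y))\le\kappa\max(\phi(x),\phi(y)).$$

It *favors* the vector with the larger $\phi$. No splitting path is a prefix of another. Let $\mathcal E(x,y)$ be the event that the walk for $x$ reaches a splitting path favoring $x$, no later than $\nu_m$.

Let $i$ be uniform, let $e_i$ be the $i$th unit vector, and let $y=x+e_i$. We claim that

$$\Pr\mathcal E(x,y)\ge\mathrm E|\Pi_K|/n-o(1).\tag{6}$$

Wrong predictions and the case $i\in U$ have probability $o(1)$. So suppose that $i\notin U$, that $i$ is correctly predicted at level $K$, and that $\mathcal E(x,y)$ fails. There are two cases.

In the first case, the walk for $x$ reaches a splitting path favoring $y$. These paths have total probability at most 1 for the walk of $y$, and hence at most $\kappa$ for the walk of $x$.

In the second case, the path $\nu=\nu_m$ satisfies $\phi_\nu(y)>\kappa\phi_\nu(x)$. Since $y_U=x_U$ and $y_i\ne x_i$, it also satisfies $\mu_\nu(y_i\mid y_U)\le\gamma_K$. For fixed $f$ and $x$, no possible value of $\nu_m$ is a prefix of another. This case therefore has probability at most $1/\kappa$ times the probability that the walk for $y$ ever satisfies $\mu_\nu(y_i\mid y_U)\le\gamma_K$.

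To bound the latter, fix a result $z$ and stop the walk for $y$ the first time that $\mu_\nu(y_i=z\mid y_U)\le\gamma_K$. The vector $y$ is uniform, and this rule depends on $y$ only through $y_U$. By (5), the conditional probability that $y_i=z$ at this time is at most $\gamma_K$. Summing over $z$ gives the bound $c\gamma_K$.

The two cases together have probability at most $\kappa+c\gamma_K/\kappa=o(1)$. This proves (6), and the same proof works for $y=x-e_i$.

Now fix the pair $x,y$. For a term $\tau$, write $\Gamma(\tau)=\Gamma_i(x)+\Gamma_i(y)$ and $\delta(\tau)=A(x)-A(y)$. Define the *slack* of $\tau\in\mathcal T_g$ by

$$\sigma_g(\tau)=\Gamma(\tau)+\tfrac12\max_{\mathcal T_g}(\delta-\Gamma)+\tfrac12\max_{\mathcal T_g}(-\delta-\Gamma).$$

Evaluating both maxima at $\tau$ shows that the slack is nonnegative. Write $\sigma_g^f=\sigma_g(\tau_g^f)$, and give exits slack zero.

At the root, (2) gives $\sigma^f_g\le\Gamma(\tau^f_g)$. At a sum node, $\sigma^f_g=\lambda_1\sigma^f_{g_1}+\lambda_2\sigma^f_{g_2}$. At a max node, $\sigma^f_g$ is at least the slack of the selected child. Expanding from the root, and writing $\sigma^f_\nu$ for the slack at the last label of $\nu$, we obtain

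$$\Gamma(\tau^f_{\rm root})\ge\sum_{\nu\text{ compatible and splitting}}\lambda_\nu\sigma^f_\nu.\tag{7}$$

Suppose a splitting path favoring $x$ ends at a node $g$. Let $\tau^+,\tau^-\in\mathcal T_g$ be any terms with $A(x)$ at the upper and lower endpoints of $I_g(x)$. Evaluating the first maximum at $\tau^+$ and the second at $\tau^-$ gives

$$\sigma_g(\tau^+)+\sigma_g(\tau^-)\ge\delta(\tau^+)-\delta(\tau^-)\ge2\phi_g(x)-2\phi_g(y)\ge2(1-\kappa)\phi_g(x).$$

Let $\sigma^+$ and $\sigma^-$ be the least slacks of terms of these two kinds, and put $\eta=(\sigma^+-\sigma^-)/(\sigma^++\sigma^-)$. Then $\eta\in[-1,1]$ depends only on $g$, $x$ and $y$. When the path is compatible with $f$, the endpoint property of Section 5.2 gives

$$\sigma_g^f\ge(1-\kappa)\,\phi_g(x)\,(1+\eta f(x)).$$

At an exit the same inequality holds with $\eta=-\psi(x)$, by (4). The symmetric statement holds for paths favoring $y$, with a number $\eta'$. Substituting in (7),

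$$\frac{\Gamma(\tau^f_{\rm root})}{1-\kappa}\ge\mathrm E\big[\mathbf 1_{\mathcal E(x,y)}(1+\eta f(x))\mid f,x\big]+\mathrm E\big[\mathbf 1_{\mathcal E(y,x)}(1+\eta'f(y))\mid f,y\big].$$

Average over $f$, $x$ and $i$, with $y=x+e_i$. By (3), the average of $\Gamma(\tau^f_{\rm root})$ is at most $2rm/n$. For each $i$, apply Lemma 1 with $t=m$, stopping at the splitting path or at $\nu_m$, whichever comes first. Here the subtree is just the sign, so the terms containing $\eta$ and $\eta'$ average to $o(1)$. By (6), the right side averages to at least $2\mathrm E|\Pi_K|/n-o(1)$. This proves (d). $\square$

### 5.4 THE COMPLEXITY OF APPROXIMATE DECISION CIRCUITS

A single level gives a covering bound. Let $1<r<c/(c-1)$, and put

$$\beta(r)=1+\frac{c^r(r-1)^{r-1}}{r^r}.$$

On this interval $\beta$ decreases strictly from $c+1$ to $c$. Take $K=1$ and $m=\lfloor(1-1/\beta(r))n\rfloor$, and write $S=S_1$ and $T=T_1$. We can describe $(T,x)$ by giving the state $(S,x_S)$, the subset $T$ of $S$, and the remaining results. Hence

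$$\ln\binom nm+n\ln c\le H(S,x_S)+\mathrm E\Big[\ln\binom{|S|}m+(n-|S|)\ln c\Big].$$

Since $\binom jm r^{-m}(1-1/r)^{j-m}\le1$, we have

$$\ln\binom jm-j\ln c\le m\ln r+(j-m)\ln\frac r{r-1}-j\ln c.$$

The right side is affine and increasing in $j$, and it equals $-m\ln(\beta(r)-1)$ at $j=rm$. Parts (a) and (d) of Proposition 3 now give

$$s\ge\binom nm(\beta(r)-1)^me^{-o(n)}=\beta(r)^{n-o(n)}.$$

**Theorem 3.** *For fixed $1<r<c/(c-1)$, every sequence of $r$-approximate decision circuits of depth $2^{o(n)}$ has size at least $\beta(r)^{n-o(n)}$. In particular, such circuits cannot have size $c^{n+o(n)}$.*

For $r=1+\varepsilon$, this bound allows a saving of about $c\,\varepsilon\ell$ in the base, twice what Theorem 1 achieves. We close the gap by using many levels, so that at one of them nearly all extra tests were chosen at an earlier level.

Let $\varepsilon$ be small and fixed, and take

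$$m=\lfloor\theta n\rfloor,\qquad K=\lceil\ell\rceil,\qquad\Delta=\lfloor\sqrt\varepsilon\,n/K\rfloor,\qquad t_k=m-(K-k)\Delta.$$

Let $\xi_k=\mathrm E|S_k\setminus T_k|$ count the extra tests at level $k$. For $k\ge2$, let $W_k=S_{k-1}\cup T_k$, and let $\zeta_k=\mathrm E|S_k\setminus W_k|$ count the new ones.

A fresh uniform superset absorbs each earlier extra test with probability at most $\Delta/(n-m)$. Parts (b) and (c) of Proposition 3 therefore give

$$\xi_k\ge\zeta_k+\Big(1-\frac\Delta{n-m}\Big)\xi_{k-1}-o(n).$$

Part (d) gives $\xi_K\le\varepsilon m+o(n)$, and $K\Delta/(n-m)=O(\sqrt\varepsilon)$. Unrolling the recurrence, every $\xi_k$ and the sum $\sum_{k\ge2}\zeta_k$ are at most

$$(1+O(\sqrt\varepsilon))\,\theta\varepsilon n+o(n).\tag{8}$$

Choose $k\ge2$ with $\zeta_k=O(\varepsilon n/\ell)$. Abbreviate $T=T_{k-1}$, $S=S_{k-1}$, $T'=T_k$, $W=W_k$, $t=t_{k-1}$ and $t'=t_k$.

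By part (b), the states $(W,x_W)$ and $(S_k,x_{S_k})$ differ in $\zeta_k+o(n)$ positions in expectation. Part (a) and (E1) imply

$$H(W,x_W)\le\ln s+O(\varepsilon n).\tag{9}$$

Since $x$ is uniform and $|W|\ge t'$, we also have

$$H(W,x_W)\ge H(W,x)-(n-t')\ln c=H(W\mid x)+t'\ln c.\tag{10}$$

It remains to bound $H(W\mid x)$, which we do by estimating one entropy in two ways. By part (c) and (E2),

$$H(T,S,T'\mid x)=\ln\binom nt+H(S\mid T,x)+\ln\binom{n-t}\Delta-o(n).$$

By the chain rule,

$$H(T,S,T'\mid x)\le H(W\mid x)+H(T\mid W)+H(S\mid T,x)+H(T'\mid T,S,W).$$

The set $T'$ is obtained from $W$ by removing a subset of $S\setminus T$, so the last term is at most $\xi_{k-1}\ln2$. Next, $|W|\le t'+|S\setminus T|$, and $\binom{j+1}t/\binom jt\le n/\Delta$ for $t'\le j<n$. Hence

$$H(T\mid W)\le\mathrm E\ln\binom{|W|}t\le\ln\binom{t'}t+\xi_{k-1}\ln\frac n\Delta.$$

Cancel $H(S\mid T,x)$ and use $\binom nt\binom{n-t}\Delta=\binom n{t'}\binom{t'}t$. This gives

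$$H(W\mid x)\ge\ln\binom n{t'}-\xi_{k-1}\ln\frac{2n}\Delta-o(n).\tag{11}$$

Because $t'/n=\theta-O(\sqrt\varepsilon)$, Stirling's formula gives

$$\ln\binom n{t'}+t'\ln c\ge n\ln(c+1)-O(\varepsilon n).$$

Also $\ln(2n/\Delta)=\ell/2+\ln\ell+O(1)$. Combining (8) through (11),

$$\ln s\ge n\ln(c+1)-\theta\varepsilon n\big(\ell/2+\ln\ell+O(1)\big),$$

which proves the matching bound.

**Theorem 4.** *For every sufficiently small fixed $\varepsilon>0$, every sequence of $(1+\varepsilon)$-approximate decision circuits of depth $2^{o(n)}$ has, for all large $n$, size at least*

$$\Big(c+1-\frac c2\,\varepsilon\ln\frac1\varepsilon-O\Big(\varepsilon\ln\ln\frac1\varepsilon\Big)\Big)^n.$$

Theorems 3 and 4 use soundness on general instances. They use accuracy only on instances with equal costs, uniformly distributed results, two disorder states and two treatments.

Table 2 compares Theorems 2 and 3. It bounds the infimum of the cost factors that circuits of size $c^{n+o(n)}$ and depth $2^{o(n)}$ can attain.

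| Results per test | Lower bound $c/(c-1)$ | Upper bound $1/\alpha_c$ |
|---|---|---|
| $c=2$ | 2 | 4.41 |
| $c=3$ | 3/2 | 2.56 |
| $c=4$ | 4/3 | 2 |
| $c\to\infty$ | $1+(1+o(1))/c$ | $1+(e+o(1))/c$ |

Table 2: **Cost factor needed for nearly linear size** (decimals rounded up)

## 6 CONCLUSIONS

Any fixed allowance for extra testing makes the general test sequencing problem exponentially cheaper than a pass through the entire policy space. For decision circuits of depth $2^{o(n)}$, the best base for the factor $1+\varepsilon$ is

$$c+1-\frac c2\,\varepsilon\ln\frac1\varepsilon\pm O\Big(\varepsilon\ln\ln\frac1\varepsilon\Big).$$

It is attained by deleting states from the circuit of Liu and Shachter. To first order, arbitrary linear forms, fractional coefficients, and nodes that correspond to no state give no further advantage.

The results are asymptotic. The polynomial overhead in Theorem 1 is large, and we make no claim about practical values of $n$. The lower bounds concern circuits, and they do not cover algorithms that sample, or that prune according to the numerical input. Our proof also needs the depth restriction, and we do not know whether it can be removed. The exact base for larger factors, including the threshold in Table 2, remains open.

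## References

Scott Aaronson. Algorithms for Boolean function query properties. *SIAM Journal on Computing*, 32(5):1140–1157, 2003.

Debarun Bhattacharjya and Ross D. Shachter. Evaluating influence diagrams with decision circuits. In *Proceedings of UAI*, pages 9–16, 2007.

Gérard D. Cohen, Philippe Godlewski, and Frans Merkx. Linear binary code for write-once memories. *IEEE Transactions on Information Theory*, 32(5):697–700, 1986.

Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

Barış Can Esmer, Ariel Kulik, Dániel Marx, Daniel Neuen, and Roohani Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. In *Proceedings of ESA*, 2022. arXiv:2206.13481.

David Guijarro, Víctor Lavín, and Vijay Raghavan. Exact learning when irrelevant variables abound. *Information Processing Letters*, 70(5):233–239, 1999.

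Anupam Gupta, Viswanath Nagarajan, and R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research*, 42(3):876–896, 2017.

Christoph Hertrich and Moritz Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

Stasys Jukna and Hannes Seiwert. Approximation limitations of pure dynamic programming. *SIAM Journal on Computing*, 49(1), 2020.

Mauricio Karchmer and Avi Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3(2):255–265, 1990.

Wenhao Liu and Ross D. Shachter. Complexity of the exact solution to the test sequencing problem. In *Proceedings of UAI*, 2015.

Andrea Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

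Ronald L. Rivest and Adi Shamir. How to reuse a "write-once" memory. *Information and Control*, 55:1–19, 1982.
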